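# Effects of Power-Law Noise on Pure Differential Privacy: Exact Constants for High-Dimensional Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Under pure ε-differential privacy, the mean of $n$ bounded vectors in $\mathbb R^d$ can be released with error $\Theta(d/\varepsilon n)$. The order has been known since 2010, but the optimal constant in high dimension has been known only for mechanisms that add data-independent noise, where it equals 2. We determine the constant over all mechanisms when $n$ is subexponential in $d$. For the Euclidean ball it is $\max_{t>0}t/\sqrt{e^{2t}-1}\approx0.4024$. For $d$ one-way marginals with maximum error $\alpha$, the sample complexity is $(\ln 2+o(1))\,d/(\alpha\varepsilon)$, so the elementary packing bound is exact. Both values come from one formula, valid for every $\ell_p$ ball with $p>1$, which involves only a scalar additive-noise channel. Our construction starts from the radial power law of the Exponential General Gaussian distributions used in randomized smoothing. The mechanisms are explicit but not computationally efficient.

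## 1. Introduction

Releasing the mean of bounded vectors is a basic task in private learning. It covers one-way marginals, counting queries and clipped gradients. Under pure differential privacy (DP), the $K$-norm mechanism has error $2d/(\varepsilon n)$, and packing arguments show that this order is optimal (Hardt & Talwar, 2010; Steinke & Ullman, 2015).

The leading constant, however, has remained open. Dong et al. (2021) observed that optimality against all private algorithms was known only up to constant factors beyond dimension two. They obtained sharp high-dimensional results by restricting to additive noise, as did Kulesza et al. (2025) and Wei et al. (2026). For marginals, the sample complexity is known to lie between $\ln2$ and $2$ times $d/(\alpha\varepsilon)$.

We approach this question through randomized smoothing. Shu et al. (2024) analyze Exponential General Gaussian (EGG) noise, whose density contains a factor $r^{-2k}$ with $2k\approx d$. This factor cancels the growth of the sphere's area and spreads the mass over many radii. The angle between the noise and a fixed shift follows a concentrated beta law. A shift as long as the noise itself therefore acts only as a change of radius, which EGG tolerates.

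For privacy, the same geometry says that a shift of length $t$ typically costs $\frac d2\ln(1+t^2/r^2)$ in log-likelihood. This is well below the worst-case cost, but pure DP must hold at every output. We close the gap by modifying the density, in a data-dependent way, on outputs that align with some record. For other $\ell_p$ balls, a mixture over coordinate distributions takes the place of the mixture over radii.

The paper contributes the following.

- For the Euclidean ball, repaired power-law noise has error $(0.4024\ldots+o(1))\,d/(\varepsilon n)$, and no mechanism does better. The best additive noise has 4.97 times this error.
- For one-way marginals, $(\ln2+o(1))\,d/(\alpha\varepsilon)$ samples are necessary and sufficient. This improves the best upper bound by a factor of 2.88.
- For $\ell_p$ records with $p>1$ and $\ell_q$ error with $q<\infty$, the constant is the infimum of $\|Z\|_q$ over real noises satisfying $I(W;W+Z)\le\|W\|_p$ for all inputs $W$.

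## 2. Related work

The $K$-norm mechanism and the packing bound are due to Hardt & Talwar (2010). Steinke & Ullman (2015, Theorem 4.1) analyzed its $\ell_\infty$ instance, which answers marginals with $(2+o(1))d/(\alpha\varepsilon)$ samples. Joseph et al. (2025) studied the $\ell_2$ instance.

Another line of work optimizes additive noise. Staircase noise is optimal on the line (Geng & Viswanath, 2016) and, suitably generalized, in every norm (Kulesza et al., 2025). Dong et al. (2021) and Wei et al. (2026) proved asymptotic optimality of Gaussian noise within additive classes, under relaxations of pure DP. Wei et al. also use the EGG family as additive noise, under the name spherical generalized gamma.

Our repair step is a Lipschitz extension of a log-density. Borgs et al. (2018) extend private mechanisms in this way at the price of doubling $\varepsilon$, and Fitzsimons (2026) uses an envelope construction to improve the rate of pure-DP query release. Extensions built from subsets of the data appear in Cummings & Durfee (2020) and Linder et al. (2025). Our task is to lose only a factor $1+o(1)$. We also use Maurey's sampling argument (Pisier, 1981) and the standard bound on mutual information that follows from group privacy.

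In randomized smoothing, the factor $r^{-2k}$ was introduced by Zhang et al. (2020), and the level-set calculation by Yang et al. (2020). Li et al. (2022) combined them with a supplementary distribution to certify $\Omega(\sqrt d)$ radii. Shu et al. (2024) showed that this survives changes of the exponential factor, which suggested keeping only the power law.

## 3. Preliminaries

**Problem setup.** For $x\in\mathbb R^d$, let $|x|_p=(\frac1d\sum_l|x_l|^p)^{1/p}$ and $|x|_\infty=\max_l|x_l|$. These norms increase with $p$. For a real random variable, $\|W\|_p$ is its $L^p$ norm. Information is measured in nats.

Fix $1<p\le\infty$. A dataset $D=(x_1,\dots,x_n)$ has records with $|x_i|_p\le1$ and mean $\mu(D)$. A mechanism $M$ is $\varepsilon$-DP if replacing one record changes the probability of every event by a factor of at most $e^\varepsilon$. The minimax error is
$$\mathrm{Err}_{p,q}=\inf_{M\ \varepsilon\text{-DP}}\ \sup_D\ \mathbb E\,|M(D)-\mu(D)|_q .$$
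When $p=q$, the normalization cancels and this is the usual problem on the unit $\ell_p$ ball.

**Assumption 3.1.** Throughout, $d\to\infty$, $\ln n=o(d)$, $\varepsilon=o(d)$ and $\varepsilon\ge e^{-o(d)}$.

A quantity is *negligible* if, for large $d$, it is at most $e^{-\kappa d}$ for a constant $\kappa>0$ independent of the dataset. A negligible quantity is $o(\varepsilon)$, and it stays negligible when multiplied by a fixed power of $n$.

**Scaling.** Put $h=\varepsilon/d$. For $B\subseteq[n]$ define
$$S_B=h\sum_{i\in B}x_i,\qquad t_B=h|B|,\qquad S=S_{[n]} .$$
Then $|S_B|_p\le t_B$ and $\varepsilon|B|=d\,t_B$. Releasing $S$ with error $c$ is the same as releasing $\mu(D)$ with error $c\,d/(\varepsilon n)$.

## 4. Noise distributions and their repair

Table 1 lists the distributions that we discuss. The capped power law keeps the radial factor of EGG. Its exponent is slightly above $d$, so it needs a cutoff at small radii instead of large ones.

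*Table 1. Noise distributions, with $r=\lvert z\rvert_2$.*

| Distribution | Density | Role |
|---|---|---|
| $K$-norm | $\propto\exp(-d\lvert z\rvert_p/2)$ | baseline |
| EGG | $\propto r^{-2k}\exp(-r^\gamma/2\sigma^\gamma)$ | starting point |
| Capped power law | $\propto\max(r,c)^{-(1+\eta)d}$ | Section 5 |
| Supplemented product | $(1-\omega)f^{\otimes d}+\omega Q$ | Section 6 |

At the scales we use, adding either of the last two noises is not $\varepsilon$-DP. They satisfy a weaker property, which involves only shifts caused by deleting records.

**Definition 4.1** (($a,b$)-deletion property). Let $a,b>0$ be constants. A sequence of positive densities $P$ on $\mathbb R^d$ has this property if both of the following hold for every dataset.

- **(P1)** For $X\sim P$, except with negligible probability, $P(X+S_B)\ge e^{-a\,d\,t_B}P(X)$ for all $B\subseteq[n]$.
- **(P2)** The integral $\int\max_{B\subseteq[n]}e^{-b\,d\,t_B}P(z+S_B)\,dz$ exceeds 1 by a negligible amount.

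Given such a $P$, the *repaired mechanism* samples $y$ with density proportional to
$$\Phi_D(y)=\max_{A\subseteq[n]}\ e^{-b\varepsilon(n-|A|)}\ \min_{A'\subseteq A}\ e^{a\varepsilon|A\setminus A'|}\,P(y-S_{A'}).\tag{1}$$

**Theorem 4.2.** *If $P$ has the $(a,b)$-deletion property, the repaired mechanism is $(a+b+o(1))\varepsilon$-DP. Its output is within negligible total variation distance of $S+X$, where $X\sim P$.*

The two optimizations in (1) bound the effect of one record at every $y$. Properties (P1) and (P2) force the normalizing constant to be almost 1, which avoids the usual doubling of $\varepsilon$. The proof is in Appendix A.

**Remark 4.3.** Two routine steps turn Theorem 4.2 into error bounds.

1. Clip each coordinate of the estimate of $\mu(D)$ to $[-d,d]$. This does not increase the error and bounds it by $2d$, so negligible events contribute $o(d/\varepsilon n)$ to its expectation.
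2. If a construction is $C\varepsilon$-DP with error $c\,d/(\varepsilon n)$, run it with $\varepsilon/C$. The result is $\varepsilon$-DP with constant $Cc$.

## 5. The Euclidean ball: power-law noise attains 0.4024

Define
$$c_*=\max_{t>0}\frac{t}{\sqrt{e^{2t}-1}} .$$
The maximizer $t_*\approx0.7968$ solves $1-e^{-2t}=t$, and $c_*=\sqrt{t_*(1-t_*)}\approx0.4024$. Equivalently, $c_*$ is the least $c$ such that
$$\tfrac12\ln(1+t^2/c^2)\le t\quad\text{for all }t\ge0.\tag{2}$$
After multiplication by $d$, the left side is the typical cost of a shift of length $t$ under the power law. The right side is the group-privacy budget of the records needed to produce that shift.

**Theorem 5.1.** *Let $p=2$ and $\eta>0$. The density $P(z)\propto\max(|z|_2,c_*)^{-(1+\eta)d}$ has the $\big((1+\eta)^2,\ \eta(1+\eta)\big)$-deletion property. Consequently,*
$$\mathrm{Err}_{2,2}\le(c_*+o(1))\frac{d}{\varepsilon n}.$$

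By the beta law, the noise is nearly orthogonal to all $n$ records. By linearity, this controls all $2^n$ shifts $S_B$ at once, and (2) then applies. Appendix B has the details. The matching lower bound is a case of the next theorem.

## 6. General $\ell_p$ balls: a scalar channel sets the constant

The left side of (2) is the capacity of a Gaussian channel. This points to the general definition.

**Definition 6.1.** A real random variable $Z$ is *$p$-admissible* if
$$I(W;W+Z)\le\|W\|_p$$
for every finitely supported $W$ independent of $Z$. Let $c_{p,q}=\inf\{\|Z\|_q: Z\text{ is $p$-admissible}\}$.

**Theorem 6.2** (Exact constant). *Let $1<p\le\infty$ and $1\le q<\infty$, or let $p=q=\infty$.*

*(i) For every $c>c_{p,q}$ and all large $d$, there is an $\varepsilon$-DP mechanism with $|M(D)-\mu(D)|_q\le c\,d/(\varepsilon n)$, both in expectation and with probability $1-o(1)$, uniformly in $D$.*

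*(ii) Suppose $\varepsilon n/d\to\infty$. For every $c<c_{p,q}$ and every sequence of $\varepsilon$-DP mechanisms,*
$$\inf_D\ \Pr\big[\,|M(D)-\mu(D)|_q\le c\,d/(\varepsilon n)\,\big]\to0 .$$

*Hence $\mathrm{Err}_{p,q}=(c_{p,q}+o(1))\,d/(\varepsilon n)$ whenever $\varepsilon n/d\to\infty$.*

For (i), we start from i.i.d. admissible noise. We mix in, with tiny weight, a supplementary distribution that covers the channel outputs of every input type, and then apply Theorem 4.2. For (ii), we run an arbitrary mechanism on many independent blocks of records. Its error in a random coordinate converges, along a subsequence, to an admissible variable. The proofs are in Appendices C and D.

The variational problem has a closed form in the two main cases (Appendix E).

**Proposition 6.3.** *We have $c_{2,2}=c_*$ and $c_{\infty,\infty}=\ln2$. For all pairs in Theorem 6.2, $0<c_{p,q}<\infty$. Moreover, $c_{p,p}<1$ for every $p>1$.*

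For marginals, the answer also covers constant accuracy.

**Corollary 6.4** (One-way marginals). *Let $e^{-o(d)}\le\alpha<1$. The least $n$ for which an $\varepsilon$-DP mechanism answers all $d$ marginals of every dataset in $(\{\pm1\}^d)^n$ within $\alpha$, with probability at least $2/3$, is*
$$(\ln2+o(1))\,\frac{d}{\alpha\varepsilon}.$$

*Proof.* For sufficiency, apply Theorem 6.2(i) with $n=\lceil cd/(\alpha\varepsilon)\rceil$ and any $c>\ln2$.

Necessity is the standard packing argument. Let $k=\lfloor\alpha n\rfloor+1\le n$. For each $\sigma\in\{\pm1\}^d$, take $k$ copies of $\sigma$ together with $n-k$ fixed records. The $2^d$ sets of accurate answers are disjoint. By group privacy, each has probability at least $\frac23e^{-\varepsilon k}$ under any one of these datasets. Thus $\varepsilon(\alpha n+1)\ge d\ln2-\ln\frac32$. ∎

## 7. Comparison with additive noise

The gains above require noise that depends on the data. The optimal additive noise is known (Kulesza et al., 2025). For completeness, Appendix E proves the asymptotic statement that we need.

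**Proposition 7.1.** *If $M(D)=\mu(D)+N$ is $\varepsilon$-DP and the law of $N$ does not depend on $D$, then $\Pr[|N|_p\le c\,d/(\varepsilon n)]\to0$ for every $c<2$.*

*Table 2. Leading constant of the error, in units of $d/(\varepsilon n)$.*

| Records and error | Best additive noise | All mechanisms | Ratio |
|---|---|---|---|
| $\ell_2$ | 2 | $0.4024\ldots$ | $4.97\ldots$ |
| $\ell_\infty$ | 2 | $\ln2$ | $2.88\ldots$ |
| $\ell_p$, $p>1$ | 2 | $c_{p,p}<1$ | $>2$ |

*The constant is the same under add/remove adjacency.* Consider sums of at most $n$ records, with error in units of $d/\varepsilon$. Our mechanisms are symmetric in the records, so padding with zeros transfers the upper bound. The lower bound transfers by deleting the records that Appendix D sets to zero. The $K$-norm constant in this model is 1, which still exceeds $c_{p,p}$.

*The gain is information-theoretic.* Evaluating (1) directly takes time exponential in $n$. We have not quantified the $o(1)$ terms, and we report no experiments.

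## 8. Conclusion

We determined the leading constant of pure-DP mean estimation on $\ell_p$ balls, over all mechanisms, for subexponential sample sizes. Data-independent noise has to pay for the worst alignment between an output and a record. A general mechanism pays only for the typical alignment, and that cost is a channel capacity. Whether a polynomial-time mechanism attains these constants remains open.

# Appendix

## A. The repaired mechanism

### A.1 Proof of Theorem 4.2

Fix $y$. For $A,I\subseteq[n]$ put
$$\Psi(A)=\min_{A'\subseteq A}e^{a\varepsilon|A\setminus A'|}P(y-S_{A'}),\qquad \Phi(I)=\max_{A\subseteq I}e^{-b\varepsilon|I\setminus A|}\Psi(A),$$
so that $\Phi_D(y)=\Phi([n])$. Fix an index $i$ and let $I=[n]\setminus\{i\}$.

In the maximum defining $\Phi([n])$, the sets that omit $i$ contribute exactly $e^{-b\varepsilon}\Phi(I)$. For $A\subseteq I$, restricting the minimum to subsets of $A$ gives $\Psi(A\cup\{i\})\le e^{a\varepsilon}\Psi(A)$. So the sets that contain $i$ contribute at most $e^{a\varepsilon}\Phi(I)$. Hence
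$$e^{-b\varepsilon}\Phi(I)\le\Phi([n])\le e^{a\varepsilon}\Phi(I).$$
Since $\Phi(I)$ does not depend on $x_i$, neighboring datasets satisfy $\Phi_D\le e^{(a+b)\varepsilon}\Phi_{D'}$ everywhere.

Now write $z=y-S$, so that $y-S_{[n]\setminus B}=z+S_B$. Let $G$ be the set of $z$ at which the inequalities of (P1) hold. Taking $A=[n]$ in (1) gives the lower bound below, and taking $A'=A$ gives the upper bound:
$$P(z)\mathbf 1_G(z)\le\Phi_D(y)\le\max_Be^{-b\,d\,t_B}P(z+S_B).$$
Therefore $\int\Phi_D\in[1-\gamma,1+\gamma]$ for a negligible $\gamma$. Normalization adds $\ln\frac{1+\gamma}{1-\gamma}=o(\varepsilon)$ to the privacy parameter. The normalized density is at least $P(z)\mathbf 1_G(z)/(1+\gamma)$, so the total variation distance is at most $2\gamma$. ∎

### A.2 Tools for verifying the deletion property

From here on, $s=\min(p,2)\in(1,2]$. Lemma A.1 reduces the $2^n$ shifts to polynomially many, Lemma A.2 gives a criterion for (P2), and Lemma A.3 is a concentration bound.

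**Lemma A.1** (Maurey). *For each $\zeta>0$ there is $m=m(\zeta,p)$ with the following property. Let $\mathcal N$ be the set of averages of $m$ records, with repetition allowed. For every nonempty $B$, some $u\in\mathcal N$ satisfies $|S_B-t_Bu|_s\le\zeta t_B$.*

*Proof.* Let $u$ be the average of $m$ independent uniform draws from the records in $B$. Its mean is $S_B/t_B$. For independent centered variables and $1\le s\le2$, we have $\mathbb E|\sum\xi_j|^s\le2\sum\mathbb E|\xi_j|^s$ (von Bahr & Esseen, 1965). Applying this in each coordinate gives
$$\mathbb E|u-S_B/t_B|_s^s\le2^{1+s}m^{1-s},$$
which is at most $\zeta^s$ for large $m$. ∎

Every $u\in\mathcal N$ has $|u|_p\le1$, and there are at most $n^{m+1}$ pairs $(t_B,u)$.

**Lemma A.2.** *Let $\Lambda,t_0,b>0$ be constants, and suppose $|\ln P(z)-\ln P(z')|\le\Lambda d|z-z'|_s$ for all $z,z'$. Suppose also that for each dataset, outside a set $E$ of negligible $P$-measure,*
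$$P(z+S_B)\le e^{b\,d\,t_B}P(z)\quad\text{for all $B$ with }t_B\le t_0 .$$
*Then (P2) holds.*

*Proof.* Let $P(E)\le e^{-\kappa d}$ and $t_1=\min(t_0,\kappa/2\Lambda)$. Split the maximum in (P2) according to whether $t_B\le t_1$.

Over $t_B\le t_1$, the maximum is at most $P(z)$ off $E$ and at most $e^{\Lambda dt_1}P(z)$ on $E$. Its integral is at most $1+e^{-\kappa d/2}$.

For $t_B>t_1$, Lemma A.1 with $\zeta=b/2\Lambda$ gives $u\in\mathcal N$ with
$$e^{-b\,d\,t_B}P(z+S_B)\le e^{-b\,d\,t_1/2}P(z+t_Bu).$$
Summing over the pairs $(t_B,u)$ and integrating gives at most $n^{m+1}e^{-bdt_1/2}$, which is negligible. ∎

**Lemma A.3.** *Let $\xi_1,\dots,\xi_d$ be independent, with $|\xi_l|\le v_l$ and $|v|_s\le V$. Then*
$$\Pr\Big[\Big|\sum_l(\xi_l-\mathbb E\xi_l)\Big|>\zeta d\Big]\le2e^{-\kappa d}$$
*for some $\kappa=\kappa(\zeta,V,s)>0$.*

*Proof.* Hoeffding's lemma and the trivial bound give
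$$\ln\mathbb Ee^{\theta(\xi_l-\mathbb E\xi_l)}\le\min(\theta^2v_l^2/2,\ 2|\theta|v_l)\le2|\theta v_l|^s .$$
So the probability is at most $2\exp(-d(\theta\zeta-2\theta^sV^s))$ for every $\theta>0$. Since $s>1$, a small $\theta$ proves the claim. ∎

## B. Proof of Theorem 5.1

Let $X\sim P$. In polar coordinates, the radius has density proportional to $r^{-\eta d-1}$ beyond $c_*$. Therefore
$$\Pr[|X|_2>r]\le(c_*/r)^{\eta d}\qquad(r\ge c_*).$$
In particular, $\mathbb E|X|_2\le c_*+o(1)$, and $|X|_2\le1$ except with negligible probability.

The direction of $X$ is uniform. If $\vartheta$ is its angle with a fixed nonzero vector, then $(1+\cos\vartheta)/2\sim\mathrm{Beta}(\frac{d-1}2,\frac{d-1}2)$, and the standard cap bound gives $\Pr[|\cos\vartheta|>\zeta]\le2e^{-d\zeta^2/2}$. Take $\zeta=\eta c_*^2$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $|\cdot|_2$. By a union bound, except with negligible probability, $|\langle X,x_i\rangle|\le\zeta$ for all $i$. On this event, for every $B$ and $t=t_B$,
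$$|X|_2^2-2\zeta t\ \le\ |X+S_B|_2^2\ \le\ |X|_2^2+2\zeta t+t^2 .$$

Let $\psi(u)=\frac12\ln\max(u,c_*^2)$ for $u\in\mathbb R$. It is nondecreasing, and for $v\ge0$,
$$\psi(u+v)-\psi(u)\le\tfrac12\ln(1+v/c_*^2)\le v/(2c_*^2).$$
Together with (2), this gives
$$-\eta t\ \le\ \psi(|X+S_B|_2^2)-\psi(|X|_2^2)\ \le\ \eta t+\tfrac12\ln(1+t^2/c_*^2)\ \le\ (1+\eta)t .$$

We have $\ln P(z)=\text{const}-(1+\eta)d\,\psi(|z|_2^2)$. The upper bound is therefore (P1) with $a=(1+\eta)^2$. The lower bound and Lemma A.2, with $\Lambda=(1+\eta)/c_*$, give (P2) with $b=\eta(1+\eta)$. The error bound follows from Theorem 4.2 and Remark 4.3, since $\eta$ is arbitrary. ∎

## C. Proof of Theorem 6.2(i)

### C.1 Admissible product noise can be made private

Let $L$ be a standard logistic variable, independent of everything else.

**Lemma C.1.** *Let $Z$ be $p$-admissible, let $\beta,\eta\in(0,1)$, and let $f$ be the density of $Z+\beta L$. For large $d$, there is a $(1+5\eta)\varepsilon$-DP mechanism within negligible total variation distance of $S+X$, where $X\sim F=f^{\otimes d}$.*

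*Proof.* By data processing, $Z+\beta L$ is admissible. The logistic density $g$ of scale $\beta$ satisfies $|g'|\le g/\beta$ and $|g''|\le g/\beta^2$. Both inequalities are preserved under convolution with a probability measure. So, with $\Lambda=2/\beta^2$,
$$|(\ln f)'|\le\Lambda,\qquad|(\ln f)''|\le\Lambda,\tag{3}$$
and the same holds for $f*\pi$ for every probability measure $\pi$. We treat three ranges of $t_B$ and then combine them.

**Short shifts.** By (3) and Taylor's theorem,
$$\Big|\ln\frac{F(X+w)}{F(X)}-\sum_l(\ln f)'(X_l)w_l\Big|\le\sum_l\min\big(\tfrac\Lambda2w_l^2,\ 2\Lambda|w_l|\big)\le2\Lambda d|w|_s^s .$$
Also $\mathbb E(\ln f)'(X_l)=\int f'=0$. By Lemma A.3 and a union bound, except with negligible probability,
$$\Big|\sum_l(\ln f)'(X_l)\,x_{i,l}\Big|\le\eta d/2\quad\text{for every record }i .$$
Put $t_0=(\eta/4\Lambda)^{1/(s-1)}$. On this event,
$$|\ln F(X+S_B)-\ln F(X)|\le\eta\,d\,t_B\qquad\text{whenever }t_B\le t_0.\tag{4}$$
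This step used only (3).

**Long shifts.** Let $g_0(z)=\mathbb Ef(z-2L)$. Then $|(\ln g_0)'|\le\frac12$. By (3), $g_0\ge e^{-C}f$, where $e^{-C}=\mathbb Ee^{-2\Lambda|L|}$. Put $T=\max(2C,t_0)$. Since $|S_B|_1\le t_B$,
$$g_0^{\otimes d}(X+S_B)\ge e^{-d(C+t_B/2)}F(X)\ge e^{-d\,t_B}F(X)\qquad\text{whenever }t_B\ge T.\tag{5}$$

**Intermediate shifts.** Put $\zeta=\eta t_0/(2+\Lambda+\Lambda T)$. For each $\tau\in\{\zeta,2\zeta,\dots\}$ with $\tau\le T+\zeta$, consider the finitely supported laws on $\mathbb R$ with $L^p$ norm at most $\tau$. Because $p>1$, this set is totally bounded in the Wasserstein-1 distance. Choose a finite $\zeta$-net $\Pi_\tau$ inside it. These nets do not depend on $d$ or on the data.

For $\pi\in\Pi_\tau$, set
$$g_\pi=f*\pi,\qquad\varphi_\pi(x,w)=\ln f(x)-\ln g_\pi(x+w).$$
By (3), $\varphi_\pi$ is $\Lambda$-Lipschitz in $w$, and $|\varphi_\pi(x,w)|\le\Lambda(|w|+\max_{v\in\operatorname{supp}\pi}|v|)$. For $W\sim\pi$ independent of $X_1$, admissibility gives
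$$\mathbb E\,\varphi_\pi(X_1,W)=I(W;W+X_1)\le\tau.\tag{6}$$

Take $\mathcal N$ from Lemma A.1. Fix a value $t=t_B\in(t_0,T)$ and a point $u\in\mathcal N$. Let $w=tu$ and $\tau=\zeta\lceil t/\zeta\rceil$. The empirical law of the coordinates of $w$ has $L^p$ norm at most $\tau$, so it lies within $\zeta$ of some $\pi\in\Pi_\tau$. By (6),
$$\sum_l\mathbb E\varphi_\pi(X_l,w_l)\le d(t+\zeta+\Lambda\zeta).$$
By Lemma A.3, except with negligible probability, $\sum_l\varphi_\pi(X_l,w_l)$ exceeds its mean by at most $\zeta d$, simultaneously for all of the at most $n^{m+1}$ pairs $(t,u)$. If $u$ is the net point for $B$, replacing $w$ by $S_B$ adds at most $\Lambda d\zeta T$. The total is at most $d(t+\eta t_0)$. Thus, whenever $t_0<t_B<T$, some $\pi$ satisfies
$$g_\pi^{\otimes d}(X+S_B)\ge e^{-(1+\eta)d\,t_B}F(X).\tag{7}$$

**The mixture.** Let $Q$ be the uniform mixture of $g_0^{\otimes d}$ and all the $g_\pi^{\otimes d}$. It has a constant number $J$ of components. Define
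$$P=(1-\omega)F+\omega Q,\qquad\omega=e^{-\eta t_0d}.$$
By Markov's inequality applied to $Q(X)/F(X)$, we have $P(X)\le(1+\sqrt\omega)F(X)$ except with probability $\sqrt\omega$. By (4), (5) and (7), except with negligible probability, every nonempty $B$ satisfies
$$\frac{P(X+S_B)}{P(X)}\ge\frac1{1+\sqrt\omega}\begin{cases}(1-\omega)\,e^{-\eta dt_B},&t_B\le t_0,\\ J^{-1}e^{-(1+2\eta)dt_B},&t_B>t_0.\end{cases}$$
In the first case, $dt_B\ge\varepsilon$ while $\sqrt\omega=o(\varepsilon)$. In the second, $dt_B\ge dt_0\to\infty$. So for large $d$ the ratio is at least $e^{-(1+3\eta)dt_B}$ in both cases. Since $P$ is within $\omega$ of $F$ in total variation, (P1) holds with $a=1+3\eta$.

Every component of $P$ is a product of densities obeying (3), so it satisfies (4) under its own law. Its logarithm is $\Lambda d$-Lipschitz for $|\cdot|_1$, and hence for $|\cdot|_s$. Lemma A.2 gives (P2) with $b=\eta$ for each component. A maximum of sums is at most the sum of the maxima, so (P2) holds for $P$. Theorem 4.2 completes the proof. ∎

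### C.2 The case $q<\infty$

Choose an admissible $Z$ with $\|Z\|_q$ close to $c_{p,q}$. In Lemma C.1, the law of large numbers gives $|X|_q\to\|Z+\beta L\|_q$ in probability, and Jensen's inequality gives $\mathbb E|X|_q\le\|Z+\beta L\|_q$. Take $\beta$ and $\eta$ small and apply Remark 4.3.

### C.3 The case $p=q=\infty$

The logistic term makes a few coordinates large. Steinke & Ullman (2015) correct such coordinates in a cheap second stage. We do the same, using the exponential mechanism (McSherry & Talwar, 2007).

Choose an admissible $Z$ with $R=\|Z\|_\infty$ close to $c_{\infty,\infty}$, and fix $\eta$. Let $\nu$ be the law on $\eta\mathbb Z$ with weights proportional to $e^{-\theta|v|}$, where $\theta$ is large enough that $\nu(0)\ge e^{-\eta^2}$. Then choose $\beta$ with $\theta\beta\,\mathbb E|L|<\eta^2$.

Run Lemma C.1 to obtain $y$. Sample $v\in(\eta\mathbb Z)^d$ with probability proportional to
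$$\nu^{\otimes d}(v)\exp\big(-\tfrac{\eta d}4|y+v-S|_\infty\big),$$
and output $y+v$. Replacing a record moves $S$ by at most $2\varepsilon/d$. This stage is therefore $\eta\varepsilon$-DP, and the whole mechanism is $(1+6\eta)\varepsilon$-DP.

Up to a negligible event, we may take $y_l=S_l+Z_l+\beta L_l$ in each coordinate $l$, with i.i.d. copies $(Z_l,L_l)$ of $(Z,L)$. Let $v^*_l$ be $-\beta L_l$ rounded toward zero in $\eta\mathbb Z$. Then $|y+v^*-S|_\infty\le R+\eta$. By a Chernoff bound, except with negligible probability,
$$\nu^{\otimes d}(v^*)\ge\exp\Big(-\eta^2d-\theta\beta\sum_l|L_l|\Big)\ge e^{-2\eta^2d}.$$
Comparing weights with $v^*$, the error then exceeds $R+13\eta$ with probability at most $e^{2\eta^2d}e^{-3\eta^2d}$, which is negligible. Take $\eta$ small and apply Remark 4.3. ∎

## D. Proof of Theorem 6.2(ii)

We repeatedly use that mutual information is lower semicontinuous under weak convergence of the joint law.

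Work in the scaled units. Suppose that for some $\rho>0$, along a subsequence of dimensions, $\varepsilon$-DP mechanisms satisfy $\Pr[|M(D)-S|_q\le c]\ge\rho$ for every $D$. We show that $c\ge c_{p,q}$.

Let $\widetilde M(D)$ be the law of $M(D)$ conditioned on this event. If $D$ and $D^\circ$ differ in at most $k$ records, group privacy gives the inequality of measures
$$\widetilde M(D)\le\rho^{-1}e^{\varepsilon k}M(D^\circ).\tag{8}$$

**A random dataset.** Consider the pairs $(\pi,t)$ in which $\pi$ is a finitely supported law with rational atoms and weights, and $t$ is a rational number larger than the $L^p$ norm of $\pi$. Let $(\pi_j,t_j)_{j\ge1}$ list every such pair infinitely often, and put $k_j=\lceil t_j/h\rceil$. Since $hn\to\infty$ and $h\to0$, there is a sequence $J_d\to\infty$ with $\sum_{j\le J_d}k_j\le n$.

Draw independent vectors $w^j\sim\pi_j^{\otimes d}$. For $j\le J_d$, block $j$ consists of $k_j$ copies of $w^j/(hk_j)$ if $|w^j|_p\le t_j$, and of $k_j$ zeros otherwise. All remaining records are zero. This is a valid dataset $D$.

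Draw $Y\sim\widetilde M(D)$ and set $N=Y-S$, so that $|N|_q\le c$ always. Let $V^j$ be $Y$ minus the contribution to $S$ of all blocks other than $j$. For fixed $j$, the law of large numbers shows that $V^j=w^j+N$ with probability tending to 1.

**Information in one coordinate.** Condition on $(w^i)_{i\ne j}$ and apply (8), with $D^\circ$ obtained by setting block $j$ to zero. This gives
$$I(w^j;V^j)\le I\big(w^j;Y\mid(w^i)_{i\ne j}\big)\le\varepsilon k_j+\ln(1/\rho)=d\,(t_j+o(1)).$$
Let $\lambda$ be an independent uniform index in $[d]$. The coordinates of $w^j$ are i.i.d., so
$$I(w^j_\lambda;V^j_\lambda)\le\frac1d\sum_lI(w^j_l;V^j_l)\le\frac1dI(w^j;V^j)\le t_j+o(1).$$

Since $\|N_\lambda\|_q\le c$, the laws of $(N_\lambda,w^1_\lambda,w^2_\lambda,\dots)$ are tight in $\mathbb R^{\mathbb N}$. Pass to a weak subsequential limit $(Z,W_1,W_2,\dots)$. Then $\|Z\|_q\le c$, the variables $W_j\sim\pi_j$ are mutually independent, and
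$$I(W_j;W_j+Z)\le t_j\quad\text{for every }j.\tag{9}$$

**Removing the dependence on $Z$.** Fix a pair $(\pi,t)$, and let $j\to\infty$ through the indices that list it. For each atom $v$ of $\pi$, the variables $\mathbf 1\{W_j=v\}-\pi(v)$ are bounded and orthogonal. By Bessel's inequality, their inner product with any bounded function of $Z$ tends to zero. Hence $(W_j,Z)$ converges weakly to a pair $(W,Z)$ in which $W\sim\pi$ is independent of $Z$. By (9), $I(W;W+Z)\le t$.

Every finitely supported law is a weak limit of rational ones whose $L^p$ norms converge to its own. One more use of semicontinuity shows that $Z$ is $p$-admissible. Therefore $c\ge\|Z\|_q\ge c_{p,q}$. ∎

## E. The constants

### E.1 Proof of Proposition 6.3

The first two cases rest on classical facts about Gaussian and uniform channels (Ihara, 1978; Oettli, 1974). We include the short arguments. Write $H$ for differential entropy.

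**The case $p=q=2$.** If $Z\sim\mathcal N(0,c_*^2)$ and $\|W\|_2=t$, then $I(W;W+Z)\le\frac12\ln(1+t^2/c_*^2)\le t$ by (2). So $c_{2,2}\le c_*$.

Conversely, let $Z$ be admissible with $\|Z\|_2\le c$, where $0<c<\infty$. Let $W\sim\mathcal N(0,t^2)$ be independent of $Z$. Rounding $W$ toward zero on finer and wider finite grids, and using semicontinuity, gives $I(W;W+Z)\le t$. With $\theta=t^2/(t^2+c^2)$, the variable $W-\theta(W+Z)$ has second moment at most $t^2c^2/(t^2+c^2)$. Hence
$$t\ge I(W;W+Z)\ge H(W)-H\big(W-\theta(W+Z)\big)\ge\tfrac12\ln(1+t^2/c^2).$$
This holds for all $t>0$, so $c\ge c_*$.

**The case $p=q=\infty$.** Let $Z$ be admissible and $t>\|Z\|_\infty$. If $W$ is uniform on $\{\pm t\}$, then $W+Z$ determines $W$, so $\ln2\le t$. Hence $c_{\infty,\infty}\ge\ln2$.

Conversely, let $Z$ be uniform on $[-R,R]$, let $|W|\le t$, and put $Y=W+Z$. The residue $U=Y\bmod2R$ is uniform and independent of $W$. Let $K\ge1$ be the number of points of $[-R-t,R+t]$ with residue $U$, so that $\mathbb EK=1+t/R$. Positive integers satisfy $\ln K\le(K-1)\ln2$. Thus
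$$I(W;Y)=I(W;Y\mid U)\le\mathbb E\ln K\le\frac{t\ln2}R ,$$
and $Z$ is admissible for $R=\ln2$.

**Finiteness and positivity.** The standard logistic density $g$ has a 1-Lipschitz logarithm. Therefore
$$I(W;W+L)\le\mathbb E\ln\frac{g(L)}{g(L+W)}\le\mathbb E|W|\le\|W\|_p ,$$
and $c_{p,q}<\infty$ for $q<\infty$. If $c_{p,q}$ were 0, some admissible variables would converge weakly to 0. Taking $W$ uniform on $\{\pm\frac12\}$, semicontinuity would give $\ln2\le\frac12$, which is false.

**The bound $c_{p,p}<1$ for finite $p$.** Let $Z$ have density proportional to $e^{-|z|^p/p}$. It has $\|Z\|_p=1$ and maximizes entropy under this constraint. With $t=\|W\|_p$, it follows that
$$I(W;W+Z)\le\ln\|W+Z\|_p\le\ln(1+t).$$
For small $t$ we use the inequality
$$|z+w|^p\le|z|^p+p\,\mathrm{sgn}(z)|z|^{p-1}w+C_p\big(|w|^p+\mathbf 1_{p>2}|z|^{p-2}w^2\big).$$
The linear term has mean zero, so $\ln\|W+Z\|_p=O(t^s)$ as $t\to0$. Together, the two bounds give a constant $\theta\in(0,1)$ with $I(W;W+Z)\le\theta\|W\|_p$ for all $W$. By scaling, $\theta Z$ is admissible, so $c_{p,p}\le\theta$. ∎

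### E.2 Proof of Proposition 7.1

Work in the scaled units, with $0<c<2$. After adding an arbitrarily small independent Gaussian and slightly increasing $c$, we may assume that the noise has a continuous density $P$.

Every $v$ with $|v|_p\le2h$ is the change in $S$ caused by replacing one record. Chaining such shifts gives $P(z+v)\ge e^{-\varepsilon-d|v|_p/2}P(z)$ for all $z$ and $v$. With $\theta=2/c>1$,
$$1\ge\theta^d\int_{|z|_p\le c}P(\theta z)\,dz\ge e^{-\varepsilon+d(\ln\theta-1+1/\theta)}\int_{|z|_p\le c}P(z)\,dz .$$
Since $\ln\theta-1+1/\theta>0$ and $\varepsilon=o(d)$, the last integral tends to zero. ∎
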